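# Optimal Algorithms for Detecting and Representing Matchings in Lopsided Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller of guaranteed display ads must decide whether a huge set $I$ of impressions can meet the demands $B_a$ of $n$ advertisers. Charles, Chickering, Devanur, Jain and Sanghi solved the version with gap $\epsilon$ by sampling, in time $O(\epsilon^{-2}n\log n\cdot|I|/\min_a B_a)$. We solve it with constant error probability in time $O(\epsilon^{-2}\sum_a |I|/B_a)$ and space $O(n)$, where drawing an unlabeled impression and testing it against one advertiser each take unit time. The saving ranges from a factor of $\log n$ to a factor of $n\log n$. For $n\ge2$, $\epsilon\le1/4$ and every vector of demands that are at least $1/\epsilon$ and sum to at most $|I|$, both the time and the number of samples are optimal up to constant factors. We also show that if the demands can be met, then a fractional matching that meets them can be stored in $O(n\log|I|)$ bits and found in polynomial time from an oracle for neighborhood sizes. For $|I|\ge n^2$ this size is optimal among rules that see only the neighbors of an impression.

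**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]

**General Terms:** Algorithms, Theory

**Keywords:** Bipartite Matching, Display Advertising, Sublinear Algorithms, Lower Bounds

## 1. INTRODUCTION

A display-ad contract promises an advertiser a fixed number of impressions from a targeted audience. Audiences overlap, so before signing a contract the publisher has to check that all its promises can be kept together. Afterwards it needs a short rule that tells its servers how to keep them. In both tasks there are far too many impressions to list.

Charles et al. [4] model this by a *lopsided* bipartite graph $G=(A,I,E)$, with advertisers $A=\{1,\dots,n\}$ and a much larger set $I$ of impressions, each having at least one neighbor. Advertiser $a$ has a positive integer *size* $B_a$. A *complete matching* assigns each impression to a neighbor so that every $a$ receives at least $B_a$ impressions. A *complete fractional matching* consists of edge values $x_{ai}\ge0$ with $\sum_a x_{ai}=1$ and $\sum_i x_{ai}\ge B_a$.

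We write $\Gamma$ for neighborhoods, $p_a=B_a/|I|$, and $v(S)=\sum_{a\in S}v_a$ for any vector $v$. The $p_a$ are known, and we number the advertisers so that $p_1\le\dots\le p_n$. We assume $p(A)\le1$, since otherwise no complete matching exists.

The *Gap-Existence problem* with gap $\epsilon$ asks which of two cases holds.

**YES** $G$ has a complete matching.

**NO** Some $S\subseteq A$ has $|\Gamma(S)|<(1-\epsilon)B(S)$.

By Hall's theorem, NO means that the sizes $(1-\epsilon)B_a$ cannot be met fractionally. This is the form of the condition used in the analysis of [4].

An algorithm may draw a *sample*, which is a uniformly random impression. As in [4], samples are independent and unlabeled. It may also make a *probe*, which asks whether a given sample is adjacent to a given advertiser. In the application, a probe evaluates one targeting criterion. Samples, probes, uniform random numbers and operations on reals (including $\exp$ and $\ln$) each take unit time.

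For error probability $\delta$, the algorithm of [4] draws $O(\log(n/\delta)/(\epsilon^2p_1))$ samples and reads the whole neighborhood of each. For constant $\delta$ this gives its main bound of $O(n\log n/(\epsilon^2p_1))$ time and $O(n)$ space. Our main result removes the factor $\log n$ and charges each advertiser according to its own size instead of the smallest size.

**THEOREM 1.** *For $0<\epsilon<1$ and $0<\delta\le1/2$, the Gap-Existence problem can be solved with error probability at most $\delta$ and space $O(n)$ by an algorithm that always uses*

$$O\Big(\frac{\log(1/\delta)}{\epsilon^2}\sum_{a}\frac1{p_a}\Big)\ \textit{time}\qquad\textit{and}\qquad O\Big(\frac1{\epsilon^2}\max_a\frac{\log(a/\delta)}{p_a}\Big)\ \textit{samples.}$$

For constant $\delta$, the time bound improves by a factor of order $\log n$ when the sizes are equal, $n$ when $B_a=aB_1$, and $n\log n$ when the smallest contract dominates the sum. Both bounds are tight for each individual vector of sizes, under mild conditions.

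**THEOREM 2.** *Fix $n\ge2$, $|I|$, and any sizes with $B(A)\le|I|$. Let $1/B_1\le\epsilon\le1/4$ and $0<\delta\le1/9$. An algorithm that solves Gap-Existence for these sizes with error probability at most $\delta$ needs, in the worst case,*

$$\Omega\Big(\frac{\log(1/\delta)}{\epsilon^2}\sum_{a}\frac1{p_a}\Big)\ \textit{probes}\qquad\textit{and}\qquad \Omega\Big(\frac1{\epsilon^2}\max_a\frac{\log(a/\delta)}{p_a}\Big)\ \textit{samples.}$$

*The second bound holds even if every sample reveals its whole neighborhood.*

The time bound of Theorem 1 relies on probing advertisers individually. If neighborhoods are only available whole, at cost $n$ each, our algorithm takes $n$ times its sample bound. This is optimal in that model by Theorem 2. It never exceeds the order of the bound in [4], and it matches that bound for equal sizes.

The *representation problem* asks for a short description of a complete fractional matching, given an oracle that returns $|\Gamma(S)|$ for $S\subseteq A$. The representation in [4] consists of $O(n^2)$ numbers and takes $O(n^2)$ time per impression. We make both quantities linear.

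**THEOREM 3.** *If $G$ has a complete matching, then a complete fractional matching can be represented in $O(n\log|I|)$ bits. The representation can be found from the oracle in time polynomial in $n$ and $\log|I|$. Given the representation and the sorted list $\Gamma(i)$, the values $x_{ai}$ can be computed with $O(|\Gamma(i)|)$ arithmetic operations.*

*For $n\ge2$ and $|I|\ge n^2$, every scheme that determines the $x_{ai}$ from the representation, the sizes and $\Gamma(i)$ needs $\Omega(n\log|I|)$ bits on some instance.*

### Related work

Motwani et al. [16] analyzed a water-level algorithm for equal sizes, and Charles et al. [4] handled general sizes. Devanur et al. [5] extended the method to mixed packing and covering problems, and it was later connected to online learning [1, 10]. For Gap-Existence, Theorem 2.5 of [5] gives $O(\log(n/\delta)/(\epsilon^2p_1))$ oracle calls, each a maximization over the advertisers. This is the bound of [4], and we know of no better one. The factor $\log n$ is known to be avoidable in stochastic Adwords [6, 13]. Those results approximate total revenue, which need not reveal a shortfall for one small advertiser.

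When the advertisers' neighborhoods are disjoint, our problem is to test whether one of $n$ means lies below a threshold [12]. It is well known that adaptivity saves a logarithm in such problems, as in noisy OR [8] and median elimination [7]. In a general graph the violated constraint may be any of $2^n$ overlapping sets, and this is the difficulty that Theorem 1 overcomes.

Several of our ingredients are borrowed. The assignment rule is the longest-connected-queue rule of Tassiulas and Ephremides [17], and exponential potentials are used in [4, 5]. Koufogiannakis and Young [14] use one random threshold to select a prefix of a sorted list for updating. We let the queue lengths set the probing rates, and we analyze the NO case with a potential built from the reciprocals of these rates. The probe lower bound uses the change-of-measure method familiar from bandit problems [15].

For representation, Vee et al. [18] store a constant number of dual values per advertiser, computed from an explicit or sampled graph; see also [3]. Agrawal et al. [2] obtain approximate matchings from one weight per advertiser. Hathcock and Ravi [11] obtain exact ones from a rank and a real weight, using the Dulmage–Mendelsohn decomposition, which is also our first step. Thus representations by $O(n)$ real numbers were known. Theorem 3 achieves exactness with $O(\log|I|)$ bits per advertiser, using only the oracle of [4].

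## 2. EXISTENCE PROBLEM: ALGORITHM

Each advertiser $a$ holds an integer *reserve* $d_a$. The reserve gains a unit when $a$ receives a sample, and it is consumed at a rate slightly below $p_a$. An empty reserve is evidence for NO.

To save time, an advertiser takes part in only some of the steps, and does so less often the larger its reserve is. In the other steps its reserve is frozen and it costs nothing. Put $\eta=\epsilon/10$. The algorithm has four further parameters:

1. a non-increasing *rate function* $\rho:\mathbb Z\to(0,1]$,
2. positive integer initial reserves $\dot d_a$,
3. a number of samples $m$, and
4. a budget $W$.

**RESERVE algorithm**

- Set $d_a=\dot d_a$. Keep the advertisers in a list sorted by non-decreasing reserve.
- Repeat $m$ times:
  - Draw $U$ uniformly from $(0,1)$. Call $a$ *active* if $\rho(d_a)\ge U$.
  - Draw a sample $i$ and probe the active advertisers in list order. Add 1 to the reserve of the first neighbor of $i$ found, if any.
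  - For each active $a$ independently, subtract 1 from $d_a$ with probability $e^{-\eta}p_a$.
  - If some reserve is now 0, or the total number of activations so far exceeds $W$, output NO and stop. Otherwise restore the sorted order.
- Output YES.

**LEMMA 4.** *If $\rho$ can be evaluated in constant time, RESERVE uses $O(n\log n+m+W)$ time and $O(n)$ space.*

PROOF. The active advertisers form a prefix of the list, say of length $K$, which a scan finds in time $O(K+1)$. Before the update, every inactive reserve is strictly larger than every active one. Reserves change by at most 1, so only the prefix needs reordering. We split it into three sorted lists according to the net change and merge them, in time $O(K+1)$. The values of $K$ sum to at most $W+n$. □

It remains to choose the parameters so that the answer is correct. We do this in the course of the analysis.

## 3. EXISTENCE PROBLEM: ANALYSIS

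Put $L=\ln(3/\delta)>1$ and $\gamma=\eta/L$. We use Ville's inequality: a nonnegative supermartingale that starts at $z$ ever reaches $c$ with probability at most $z/c$. We also use the inequality

$$e^{\alpha x-\beta y}\le1+(e^\alpha-1)x-(1-e^{-\beta})y\qquad(\alpha,\beta\ge0,\ \ x,y\in[0,1]).\tag{1}$$

To prove (1), bound $e^{\alpha x}$ and $e^{-\beta y}$ by their chords, multiply, and drop the nonpositive cross term.

Consider one step and condition on the past. Let $Y_a$ indicate that $a$ receives the sample, and let $X_a$ indicate that $a$ consumes a unit. The new reserve is $d_a+Y_a-X_a$. Let $w_a$ be the probability that $a$ is the first neighbor of a random impression in the *whole* list.

The active advertisers form a prefix. Hence $Y_a=1$ exactly when $a$ is active and is that first neighbor, and these two events are independent. Therefore

$$\mathbf E[Y_a]=\rho(d_a)\,w_a,\qquad \mathbf E[X_a]=\rho(d_a)\,e^{-\eta}p_a.\tag{2}$$

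### Choice of the rate function

In the YES case, exponential sums of the reserves stay under control for any rate function. In the next lemma we ignore the stopping rules and allow negative reserves.

**LEMMA 5.** *In the YES case, $\Phi_s=\big(\sum_a e^{-\eta d_a/s}\big)^s$ is a supermartingale for every $s\ge1$.*

PROOF. Let $v_a=e^{-\eta d_a/s}/\sum_b e^{-\eta d_b/s}$, and let a prime denote a value after the step. By Jensen's inequality,

$$\frac{\Phi_s'}{\Phi_s}=\Big(\sum_a v_ae^{\eta(X_a-Y_a)/s}\Big)^s\le\sum_a v_ae^{\eta(X_a-Y_a)}.$$

Put $c_a=v_a\rho(d_a)$. By (1) and (2), the right side has expectation at most

$$1+(1-e^{-\eta})\sum_a c_a(p_a-w_a).$$

The numbers $c_a$ are positive and non-increasing along the list. So, if $M(i)$ is the advertiser that receives $i$ in a complete matching,

$$\sum_a c_aw_a=\mathbf E_i\Big[\max_{a\in\Gamma(i)}c_a\Big]\ge\mathbf E_i\big[c_{M(i)}\big]\ge\sum_a c_ap_a.\qquad\square$$

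With $s=L$, the lemma bounds $\sum_a e^{-\gamma d_a}$ with high probability. We therefore take a rate dominated by a multiple of $e^{-\gamma d}$. For a number $D$ fixed below, let

$$h(d)=e^{\gamma(D-d)},\qquad \rho(d)=\frac1{1+e^{\gamma(d-D)}}\le h(d).$$

In the NO case, the members of a violated set may run at very different rates. To cancel the rates we use a function whose slope is about $1/\rho$, namely

$$g(d)=d+\frac1{\gamma\rho(d)}=d+\frac{1+e^{\gamma(d-D)}}{\gamma}.$$

**LEMMA 6.** *Suppose $|\Gamma(S)|<(1-\epsilon)B(S)$. After $t$ steps, let*

$$Z_t=\sum_{a\in S}g(d_a)+2\eta\,p(S)\,t.$$

*Then $Z_t^L$, stopped when the algorithm stops, is a nonnegative supermartingale.*

PROOF. Reserves are nonnegative up to and including the last step, so $Z_t>0$. Since $(e^\gamma-1)/\gamma\le e^\eta$ and $(1-e^{-\gamma})/\gamma\ge e^{-\eta}$,

$$g(d+1)-g(d)\le\frac{e^\eta}{\rho(d)},\qquad g(d)-g(d-1)\ge\frac{e^{-\eta}}{\rho(d)}.$$

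Thus a step increases $g(d_a)$ by at most $(e^\eta Y_a-e^{-\eta}X_a)/\rho(d_a)$. This also holds when $X_a=Y_a=1$.

Write $Z$ and $Z'$ for the values before and after the step, and set

$$\mu=\frac{p(S)}{\gamma Z},\qquad Y=\frac1Z\sum_{a\in S}\frac{Y_a}{\gamma\rho(d_a)},\qquad X=\frac1Z\sum_{a\in S}\frac{X_a}{\gamma\rho(d_a)}.$$

Both $X$ and $Y$ lie in $[0,1]$, because $1/(\gamma\rho(d_a))\le g(d_a)$. Moreover $w(S)\le|\Gamma(S)|/|I|\le e^{-10\eta}p(S)$. So (2) gives

$$\mathbf E[Y]\le e^{-10\eta}\mu,\qquad \mathbf E[X]=e^{-\eta}\mu.$$

Let $\alpha=\eta e^\eta$ and $\beta=\eta e^{-\eta}$. Using $L\gamma=\eta$, we get

$$(Z'/Z)^L\le e^{L(Z'-Z)/Z}\le e^{2\eta^2\mu}\,e^{\alpha Y-\beta X}.\tag{3}$$

As $\eta\le1/10$, we have $e^\alpha-1\le\alpha e^\alpha\le\eta e^{3\eta}$ and $1-e^{-\beta}\ge\beta e^{-\beta}\ge\eta e^{-2\eta}$. By (1),

$$\mathbf E\big[e^{\alpha Y-\beta X}\big]\le1+\eta\mu\,(e^{-7\eta}-e^{-3\eta})=1-2\eta\mu\,e^{-5\eta}\sinh(2\eta)\le1-2\eta^2\mu.$$

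Together with (3), this gives $\mathbf E[(Z'/Z)^L]\le1$. □

### Choice of the initial reserves

Define

$$R=\max_a\frac{L+\ln a}{p_a},\qquad H=L\sum_a\frac1{p_a},\qquad N=\frac HR,\qquad u_a=Rp_a.$$

Theorem 1 asks for $O(R/\eta^2)$ samples and $O(H/\eta^2)$ time, so we can afford $O(N)$ probes per sample. By definition,

$$u_a\ge L+\ln a\qquad\text{and}\qquad\sum_a \frac L{u_a}=N.\tag{4}$$

Also $N\ge1$, since $(L+\ln a)/p_a\le La/p_a\le L\sum_{b\le a}1/p_b\le H$. Finally, $H\ge Ln^2$ by Cauchy–Schwarz and $p(A)\le1$.

The reserves must be large enough for Lemma 5 to be useful, and small enough for Lemma 6. We take

$$D=\frac{L+\ln(2N)}{\eta},\qquad \dot d_a=\Big\lceil\min\Big\{\frac{2u_a}{\eta},\ D+\frac1\gamma\ln\frac{u_a}L\Big\}\Big\rceil\ \ge1.$$

**LEMMA 7.** *These reserves satisfy*

(a) $\sum_a e^{-\eta\dot d_a}\le e^{-L}$,

(b) $\sum_a h(\dot d_a)\le5N$,

(c) $g(\dot d_a)\le5Rp_a/\eta$ *for every $a$.*

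PROOF. (a) By (4) and $L>1$,

$$e^{-\eta\dot d_a}\le e^{-2u_a}+e^{-\eta D}\Big(\frac L{u_a}\Big)^L\le\frac{e^{-2L}}{a^2}+\frac{e^{-L}}{2N}\cdot\frac L{u_a}.$$

The sum over $a$ is at most $2e^{-2L}+e^{-L}/2$. This is at most $e^{-L}$, because $e^{-L}\le1/6$.

(b) We have $h(\dot d_a)\le\max\{e^{(\eta D-2u_a)/L},\,L/u_a\}$.

If $a\ge2N$, then $u_a\ge\eta D$, so the first entry is at most $e^{-u_a/L}\le L/u_a$. By (4), these advertisers contribute at most $N$.

If $a<2N$, the first entry is at most $(2Ne^{-L}/a^2)^{1/L}\le1+N/a^2$, and the second is at most 1. These advertisers contribute at most $2N+2N$.

(c) We have $\dot d_a\le2u_a/\eta+1$ and $e^{\gamma(\dot d_a-D)}\le e^\gamma u_a/L$. Since $u_a\ge L>1$,

$$g(\dot d_a)\le\frac{2u_a}\eta+1+\frac L\eta+\frac{e^\gamma u_a}\eta\le\frac{5u_a}\eta.\qquad\square$$

### Choice of the number of samples and the budget

Set

$$m=\lceil7R/\eta^2\rceil,\qquad W=26Nm.$$

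PROOF OF THEOREM 1. The algorithm draws at most $m=O(R/\epsilon^2)$ samples. The parameters can be computed in time $O(n\log n)$. Since $N\ge1$ and $H\ge n^2$, Lemma 4 gives time $O(H/\epsilon^2)$ and space $O(n)$.

*The NO case.* Fix a violated set $S$. By Lemma 7(c), $Z_0\le5Rp(S)/\eta$. If the output is YES, then all $m$ steps are run and

$$Z_m\ge2\eta\,p(S)\,m\ge14Rp(S)/\eta.$$

By Lemma 6, this has probability at most $(5/14)^L\le e^{-L}\le\delta$.

*The YES case.* Run all $m$ steps, ignoring the stopping rules. We bound the probabilities of three events.

First, a reserve can be 0 only when $\Phi_1\ge1$. By Lemmas 5 and 7(a), this ever happens with probability at most $e^{-L}$.

Second, let $V=\sum_a h(d_a)$. Then $V^L=e^{\eta D}\Phi_L$ is a supermartingale. By Lemma 7(b), $V$ ever reaches $14N$ with probability at most $(5/14)^L\le e^{-L}$.

Third, let $K_t$ be the number of active advertisers in step $t$ if $V<14N$ at the start of that step, and let $K_t=0$ otherwise. Then $0\le K_t\le n$. Since $\rho\le h$, the conditional mean of $K_t$ is at most $14N$. Hence

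$$\mathbf E\big[e^{K_t/n}\mid\text{past}\big]\le1+14(e-1)N/n\le e^{25N/n}.$$

By Markov's inequality and $Nm\ge H\ge Ln$,

$$\Pr\Big[\sum_tK_t>26Nm\Big]\le e^{-Nm/n}\le e^{-L}.$$

If none of the three events occurs, neither stopping rule applies and the output is YES. The error probability is therefore at most $3e^{-L}=\delta$. □

### 3.1 Existence Problem: Lower Bounds

We now prove Theorem 2. Let $k=\lfloor n/2\rfloor\ge n/3$. Since the $p_a$ are sorted and sum to at most 1,

$$\sum_{a\le k}p_a\le\frac12,\qquad\sum_{a\le k}\frac1{p_a}\ge\frac13\sum_{a\le n}\frac1{p_a},\qquad p_j\le\frac1j\quad(j\le k).\tag{5}$$

In the graph $G_0$, advertisers $1,\dots,k$ have disjoint neighborhoods of sizes $B_1,\dots,B_k$. All other advertisers are adjacent to every impression. This is a YES instance.

For $1\le a\le k$, obtain $G_a$ from $G_0$ by deleting $\lfloor\epsilon B_a\rfloor+1$ edges at $a$. This is a NO instance. Let $t_a$ be the number of deleted edges divided by $|I|$. Then $t_a\le2\epsilon p_a$, because $\epsilon B_a\ge1$.

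The *type* of an impression is its neighbor in $\{1,\dots,k\}$, or 0 if it has none. A sample carries no information beyond its type. In $G_0$, type 0 has probability $r_0\ge1/2$. The next two lemmas concern any algorithm with error probability at most $\delta$ on these graphs.

**LEMMA 8.** *If the algorithm always makes at most $T$ probes, then*

$$T\ge\frac{\Lambda}{144\,\epsilon^2}\sum_a\frac1{p_a},\qquad\text{where }\Lambda=(1-2\delta)\ln\frac{1-\delta}\delta.$$

PROOF. Fix $a\le k$. The output is NO with probability at most $\delta$ on $G_0$ and at least $1-\delta$ on $G_a$. By the data-processing inequality, the relative entropy of the transcript on $G_0$ with respect to that on $G_a$ is at least $\Lambda$. We bound it from above by the chain rule, one probe at a time.

A probe contributes nothing if it asks about an advertiser beyond $k$, repeats an earlier probe, or concerns a sample whose neighbor in $\{1,\dots,k\}$ has been found. Otherwise it asks about some $b\le k$, for a sample that has given negative answers on a set $F\subseteq\{1,\dots,k\}\setminus\{b\}$.

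Put $r=1-p(F)\ge1/2+p_b$. On $G_0$ the answer is positive with conditional probability $x=p_b/r\le\min\{1/2,\,2p_b\}$. On $G_a$ this probability is $y=(1-\kappa)x$, where

- $\kappa=t_a/p_a\le2\epsilon$ if $b=a$,
- $\kappa=t_a/(r+t_a)\le4\epsilon p_a$ if $a\in F$, and
- $\kappa=0$ otherwise.

In all cases $\kappa\le1/2$. The relative entropy between the two answers is at most $(x-y)^2/(y(1-y))\le4\kappa^2x$. This is at most $32\epsilon^2p_a$ if $b=a$, and at most $32\epsilon^2p_a^2$ otherwise.

Let $T_a$ be the expected number of probes of $a$ on $G_0$. We have shown that

$$\Lambda/p_a\le32\epsilon^2\,(T_a+p_aT).$$

Summed over $a\le k$, the right side is at most $48\epsilon^2T$. Now apply (5). □

**LEMMA 9.** *If the algorithm always draws at most $m$ samples, then $m\ge\ln(j/\delta)/(24\epsilon^2p_j)$ for every $j\le n$. This holds even if it sees the type of every sample.*

PROOF. We may assume that exactly $m$ samples are drawn. First let $j\le k$. For one sample, the likelihood ratio $\ell_a$ of $G_a$ to $G_0$ equals $1-t_a/p_a$ on type $a$, equals $1+t_a/r_0$ on type 0, and equals 1 elsewhere. For distinct $a,b\le j$, taking expectations on $G_0$ and using (5),

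$$\mathbf E[\ell_a\ell_b]=1+\frac{t_at_b}{r_0}\le1+\frac{8\epsilon^2p_j}j,\qquad \mathbf E[\ell_a^2]=1+\frac{t_a^2}{r_0}+\frac{t_a^2}{p_a}\le1+8\epsilon^2p_j.$$

Now choose one of $G_1,\dots,G_j$ uniformly and draw $m$ samples from it. Let $\ell$ be the likelihood ratio of this mixture to $m$ samples from $G_0$, and let $z=8\epsilon^2p_jm$. Then

$$\mathbf E[\ell^2]\le e^{z/j}+e^z/j\le1+2e^z/j,$$

where the last step uses convexity. Cauchy–Schwarz, applied to the event that the output is NO, gives $(1-\delta)^2\le\delta\,\mathbf E[\ell^2]$. Since $\delta\le1/9$, it follows that $2e^z/j\ge1/\delta-3\ge2/(3\delta)$. Thus $z\ge\ln(j/(3\delta))\ge\frac12\ln(j/\delta)$, which means

$$m\ge\frac{\ln(j/\delta)}{16\epsilon^2p_j}.$$

For $j>k$, use $\ln(j/\delta)/p_j\le\ln(3k/\delta)/p_k\le\frac32\ln(k/\delta)/p_k$. □

Since $\Lambda=\Omega(\log(1/\delta))$ for $\delta\le1/9$, the two lemmas prove Theorem 2.

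## 4. REPRESENTATION PROBLEM

Our representation gives advertiser $a$ a line $\theta\mapsto v_a+a\theta$. An impression is divided among its neighbors according to how often each one's line is the highest. Section 4.1 finds intercepts $v_a$ that nearly meet the sizes, and Section 4.2 removes the remaining error along a spanning tree.

Write $f(S)=|\Gamma(S)|$, which is submodular. For a fractional matching $x$, the *load* of $a$ is $x_a=\sum_i x_{ai}$. An ordering of $A$ defines a *priority matching*, which gives each impression to its first neighbor. As observed in [4], its loads are the successive differences of $f$ on prefixes of the ordering, so $n$ oracle calls compute them.

We use two results from [9]. An integer-valued submodular function given by an oracle can be minimized in polynomial time. A linear function can be minimized exactly, in polynomial time, over a rational polyhedron that has a polynomial-time separation oracle and whose defining inequalities each have polynomial bit length.

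### 4.1 A Convex Program for the Intercepts

We first reduce to instances with slack. Since a complete matching exists, $B(S)\le f(S)$ for all $S$. Call $S$ *tight* if equality holds.

For $a=1,\dots,n$ in turn, raise $B_a$ by $\min_{S\ni a}(f(S)-B(S))$. This preserves all the inequalities and leaves every advertiser in a tight set. By submodularity, unions of tight sets are tight, so now $B(A)=|I|$.

Next find a maximal chain $\emptyset=S_0\subset\dots\subset S_q=A$ of tight sets. To look for a tight set strictly between consecutive members $S\subset T$, minimize $f-B$ over $S\cup\{a\}\subseteq X\subseteq T\setminus\{b\}$, for all distinct $a,b\in T\setminus S$.

Block $j$ consists of the advertisers $S_j\setminus S_{j-1}$ and the impressions $\Gamma(S_j)\setminus\Gamma(S_{j-1})$. Its oracle is $X\mapsto f(S_{j-1}\cup X)-f(S_{j-1})$. An impression belongs to the first block in which it has a neighbor, and we match it inside that block.

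It therefore suffices to treat one block. We rename its advertisers $A=\{1,\dots,n\}$, preserving their order, write $f$ for its oracle, and let $J\ge n$ be its number of impressions. By integrality and the maximality of the chain,

$$B(A)=f(A)=J,\qquad f(S)\ge B(S)+1\quad\text{for }\emptyset\ne S\subsetneq A.\tag{6}$$

We use this slack to put a little weight on every edge. Let $y$ be the average of $n$ priority matchings, the $c$-th of which ranks $c$ first and the others in their natural order. Thus $y_{ai}=1/n$ for every neighbor of $i$ except the smallest, which gets the remainder. In particular, $y_{ai}\ge1/n$ on all edges. Set

$$\lambda=\frac1{2J},\qquad b_a=\frac{B_a-\lambda y_a}{1-\lambda},\qquad Q=2n^4J^2.$$

Then $b(A)=J$. Also $b(S)\le f(S)$ for all $S$, since for nonempty proper $S$, (6) gives

$$(1-\lambda)b(S)\le f(S)-1\le(1-\lambda)f(S).$$

For $v\in\mathbb R^n$ and $\theta\in\{1,\dots,Q\}$, order the advertisers by decreasing $v_a+a\theta$, breaking ties by index. Let $z^v$ be the average of the resulting $Q$ priority matchings.

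**LEMMA 10.** *In polynomial time one can find $v\in\{0,\dots,n^2Q\}^n$, together with the loads of $z=z^v$, such that $|z(S)-b(S)|\le n^2J/Q$ for all $S\subseteq A$.*

PROOF. Consider the convex function

$$\Psi(v)=\frac1Q\sum_{\theta=1}^Q\sum_i\max_{a\in\Gamma(i)}(v_a+a\theta)-\sum_a b_av_a,$$

which is the usual dual objective of a transportation problem. Adding a constant to all coordinates leaves $\Psi$ unchanged, because $b(A)=J$.

Suppose two coordinates that are consecutive in sorted order differ by more than $nQ$, and let $S$ be the set of coordinates above this gap. While the gap is at least $nQ$, every $i\in\Gamma(S)$ attains its maximum in $S$ for every $\theta$. Lowering the coordinates in $S$ therefore changes $\Psi$ at the rate $b(S)-f(S)\le0$. So all gaps can be reduced to at most $nQ$ without increasing $\Psi$. Hence $\Psi$ attains its global minimum in the box $[0,n^2Q]^n$.

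The function $\Psi$ is a maximum of affine functions whose coefficients have polynomial bit length. Two lines cross only once, so for a given $v$ the range of $\theta$ splits into $O(n^2)$ intervals on which the ordering is constant. Using $O(n^3)$ oracle calls and summing arithmetic progressions, we obtain the loads of $z^v$ and an affine piece of $\Psi$ that is maximal at $v$. This gives a separation oracle for the epigraph of $\Psi$ over the box. We can thus compute an exact minimizer $v^*$.

Zero is a subgradient of $\Psi$ at $v^*$. Consequently there are fractional matchings, one for each $\theta$, that send each impression only to neighbors maximizing $v^*_a+a\theta$, and whose average load vector is $b$.

Let $v_a=\lfloor v_a^*\rfloor$. Call $\theta$ *bad* if two of the numbers $v_a^*+a\theta$ differ by less than 1. The slopes are distinct integers, so each pair of advertisers makes at most two values bad. There are thus fewer than $n^2$ bad values.

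For any other $\theta$, rounding preserves the strict order of the lines. The fractional matching for $\theta$ is then exactly the priority matching used in $z^v$. Each bad value contributes at most $J/Q$ to $|z(S)-b(S)|$, which proves the lemma. □

### 4.2 Using the Intercepts to Represent a Matching

Let $\hat x=\lambda y+(1-\lambda)z$, and let $\Delta_a=B_a-\hat x_a=(1-\lambda)(b_a-z_a)$ be the error in the load of $a$. Then

$$\hat x_{ai}\ge\frac1{2nJ}\ \text{ on every edge},\qquad\Delta(A)=0,\qquad|\Delta(S)|\le\frac1{2n^2J}\ \text{ for all }S.\tag{7}$$

Join two advertisers $a,c$ if they have a common neighbor. The number of common neighbors is $f(\{a\})+f(\{c\})-f(\{a,c\})$. The resulting graph is connected, since otherwise some nonempty proper $S$ would satisfy $f(S)+f(A\setminus S)=J$, contrary to (6).

Choose a rooted spanning tree. For a non-root $a$, let $P(a)$ be its parent, $A_a$ the set of advertisers in its subtree, and $C_a\ge1$ the number of common neighbors of $a$ and $P(a)$. Put $\sigma_a=\Delta(A_a)/C_a$. On each of these common neighbors we move the signed amount $\sigma_a$ from $P(a)$ to $a$. That is, for $a\in\Gamma(i)$,

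$$x_{ai}=\hat x_{ai}+\sigma_a\,\mathbf 1[P(a)\in\Gamma(i)]-\sum_{c\in\Gamma(i):\,P(c)=a}\sigma_c,\tag{8}$$

where the middle term is absent for the root.

**LEMMA 11.** *The values (8) form a fractional matching in which every $a$ has load exactly $B_a$.*

PROOF. Every transfer preserves $\sum_a x_{ai}=1$. By (7), each value is affected by fewer than $n$ transfers of magnitude at most $1/(2n^2J)$, so it stays nonnegative. The load of $a$ changes by

$$\Delta(A_a)-\sum_{c:\,P(c)=a}\Delta(A_c)=\Delta_a.$$

This also holds at the root, whose subtree is $A$, because $\Delta(A)=0$. □

PROOF OF THEOREM 3. For each advertiser we store its block number, its index in the block, the block's values of $n$ and $J$, and $v_a$, $P(a)$ and $\sigma_a$. The integers are bounded by a polynomial in $|I|$. The number $\sigma_a$ has magnitude at most 1 and is an integer multiple of $1/(2nJQC_a)$. So $O(\log|I|)$ bits per advertiser suffice. Every step of the construction takes polynomial time.

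Given $\Gamma(i)$, we keep the neighbors in the first block that occurs. The values $y_{ai}$ are explicit. The lines of these neighbors are already sorted by slope, so the standard stack scan finds their upper envelope in linear time. Counting the integers of $\{1,\dots,Q\}$ in each piece of the envelope gives the $z_{ai}$. Finally we mark these neighbors in a reusable array, apply at most one transfer for each of them, and clear the marks. This takes $O(|\Gamma(i)|)$ operations, and Lemma 11 gives correctness.

For the lower bound, let $\beta=\lfloor|I|/(2n)\rfloor\ge1$. Set $B_a=\beta$ for $a<n$ and $B_n=|I|-(n-1)\beta$. Choose any $s\in\{0,\dots,\beta\}^{n-1}$. For each $a<n$, create $s_a$ impressions with neighborhood $\{a\}$ and $\beta$ impressions with neighborhood $\{a,n\}$. All remaining impressions have neighborhood $\{n\}$.

A complete matching exists. Since $B(A)=|I|$, every complete fractional matching has loads exactly $B$. A rule that depends only on neighborhoods must therefore give $a$ the fraction $1-s_a/\beta$ of each impression with neighborhood $\{a,n\}$. So the $(\beta+1)^{n-1}$ choices of $s$ need distinct representations. For $|I|\ge n^2$ we have $\beta+1\ge\max\{2,\sqrt{|I|}/2\}$, and some representation has $\Omega(n\log|I|)$ bits. □

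## 5. CONCLUDING REMARKS

Theorems 1 and 2 determine the cost of Gap-Existence when adjacency is tested one advertiser at a time. They leave open what is possible when an index returns the neighbors of a sample in time proportional to their number, and the graph is known to be sparse.

It would also be interesting to obtain a bound like that of Theorem 1 for the packing and covering problems of [5]. Our proof uses the fact that freezing the advertisers late in the list does not change what the earlier ones receive. This fails when one decision affects several constraints.

Finally, we have not evaluated either algorithm experimentally, and we have not optimized the constants. The construction in Section 4, like that of [4], relies on the ellipsoid method, and a practical way to compute the intercepts would be useful.
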